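# Batched Bandits for Nondegenerate Functions: Exact Dimension Dependence with Known and Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a batched stochastic bandit on a metric space of doubling dimension $d$, with a loss that satisfies
$$\lambda\,\mathcal D(x,x^*)^q\le f(x)-f(x^*)\le L\,\mathcal D(x,x^*)^q .$$
For known $(\lambda,L,q)$, Liu, Shu and Wang bounded the optimal regret between $A_-^d\sqrt T$ and $A_+^d\sqrt{T\log T}\log\log T$. These bounds differ by a factor exponential in $d$. We close the gap. Up to a factor independent of $d$ and $T$, the worst-case minimax regret is
$$\min\{T,\ A_*^d\sqrt T\},\qquad A_*=2^{(1+\lfloor q^{-1}\log_2(L/\lambda)\rfloor)/2}.$$
It is attained on a static grid whose size is optimal up to an additive $O(d)$.

We then remove the assumption that the parameters are known. Given only the space and a budget $V$, one algorithm has regret $O(V+d^3A_*^{2d}T/V)$ for all $(\lambda,L,q)$ simultaneously, using $O(d\log\log V+d^3)$ batches. This parameter-free algorithm already improves the earlier regret bound. Its trade-off is optimal up to a polynomial in $d$ whenever $(L/\lambda)^{1/q}$ is not a power of two.

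## 1 Introduction

A batched bandit algorithm commits to many actions at once and sees their noisy outcomes only afterwards [2, 3]. Liu, Shu and Wang [1] showed that, for nondegenerate losses, $O(\log\log T)$ batches give regret close to $\sqrt T$, and that an exponential dependence on the dimension is unavoidable. We determine that exponential, and we determine how it changes when the learner does not know the shape of the loss.

### 1.1 Nondegenerate Functions

Let $(\mathcal X,\mathcal D)$ be a compact metric space of diameter at most $1$ and doubling dimension $d\ge1$. For $L\ge\lambda>0$ and $q\ge1$, let $\mathcal F(\lambda,L,q)$ be the class of functions $f$ with a minimizer $x^*$ such that
$$\lambda\,\mathcal D(x,x^*)^q\le \operatorname{gap}(x):=f(x)-f(x^*)\le L\,\mathcal D(x,x^*)^q\qquad(x\in\mathcal X).\tag{1}$$
Following [1], we call these functions nondegenerate. Smooth strongly convex functions with an interior minimizer are examples, but (1) requires neither convexity nor continuity.

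### 1.2 The Batched Bandit Setting

Pulling $x_t$ produces $f(x_t)$ plus independent, centered, 1-sub-Gaussian noise. The $T$ pulls are divided into batches. The length and the points of a batch may depend only on earlier batches and on internal randomness. The grid is *static* if all lengths are fixed in advance. The regret is
$$R(T)=\sum_{t=1}^T\operatorname{gap}(x_t).$$
Our algorithms use static grids. Our lower bounds allow adaptive grids and use standard Gaussian noise.

### 1.3 Our Results

Throughout, $K$ denotes a constant that depends only on $(\lambda,L,q)$ and may change between occurrences. Set
$$a=(L/\lambda)^{1/q},\qquad k=1+\lfloor\log_2a\rfloor,\qquad A_*=2^{k/2},$$
$$\eta=\frac{d+q}{d+2q},\qquad M_*=\frac{\ln(1+d^{-1}\ln T)}{\ln(1/\eta)}.$$
For a confidence level $\delta\in(0,1]$, write $\Lambda=\ln(e/\delta)$.

The main theorem of [1] concerns the Geometric Narrowing (GN) algorithm, which takes $\lambda$, $L$ and $q$ as inputs. With probability $1-2/T$, its regret is at most $KA_+^d\sqrt{T\log T}\log\log T$, with about $2\ln\ln T/\ln(1/\eta)$ batches. Apart from a factor linear in $d$, the proof gives
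$$A_+=2\cdot2^{\lceil\log_2(3+2(1+L/\lambda)^{1/q})\rceil}\ \ge\ 4A_*^2 .$$
The lower bound in [1] has base $A_-=\sqrt2$. Our first result replaces $A_+$ by $A_*\le\frac12\sqrt{A_+}$.

**Theorem 1 (known parameters).** For every $T$, $\delta$ and $f\in\mathcal F(\lambda,L,q)$, Algorithm 1 uses a static grid of at most $M_*+Kd$ batches and satisfies
$$R(T)\le K A_*^d\sqrt{\Lambda T},$$
both in expectation and with probability at least $1-\delta$. In particular, $\delta=1$ gives $\mathbb E R(T)\le KA_*^d\sqrt T$.

The second result requires no knowledge of the function class.

**Theorem 2 (unknown parameters).** Algorithm 2 takes as input only the space, $\delta$ and a budget $V\ge1$. It uses a static grid of $O(d\ln\ln(V+2)+d^3)$ batches, with an absolute implied constant. For every $(\lambda,L,q)$, every $f\in\mathcal F(\lambda,L,q)$ and every $T$, it satisfies
$$R(T)\le K\Big(\Lambda V+d^3A_*^{2d}\,\frac TV\Big),$$
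both in expectation and with probability at least $1-\delta$.

Since $A_*\ge\sqrt2$, substituting $V=\sqrt{2^dT/\Lambda}$ gives the following bound.

**Corollary 1.** Let $\delta\in[1/T,1]$. Without knowing $\lambda$, $L$ or $q$, one can guarantee
$$R(T)\le Kd^3\big(A_*^2/\sqrt2\big)^d\sqrt{\Lambda T},$$
in expectation and with probability at least $1-\delta$, using $O(d\ln\ln(T+2)+d^3)$ batches.

Three lower bounds complement these results. In each, $2^d$ is an integer, as it is for every doubling dimension. The first two hold with any number of batches.

**Theorem 3 (optimal base).** For every $d\ge1$ there is a space $\mathcal X_d$ of diameter $1$ and doubling dimension $d$ with the following property. For all $(\lambda,L,q)$, all $T$ and every policy, some $f\in\mathcal F(\lambda,L,q)$ has
$$\mathbb E R(T)\ge K^{-1}\min\{T,\ A_*^d\sqrt T\}.$$

**Theorem 4 (price of adaptation).** Suppose that $a\notin\{1,2,4,\dots\}$. There is $\lambda_0>0$, depending only on $(\lambda,L,q)$, for which the following holds. For every $d\ge2$ and $V\ge1$, there are a space of diameter at most $1$ and doubling dimension $d$, and a function $f_0\in\mathcal F(\lambda_0,\lambda_0,q)$ on it, such that any policy with $\mathbb ER(T)\le V$ on $f_0$ has
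$$\mathbb ER(T)\ge K^{-1}\min\{T,\ A_*^{2d}\,T/V\}$$
on some $f\in\mathcal F(\lambda,L,q)$.

**Theorem 5 (number of batches).** On $\mathcal X_d$, every policy with at most $M$ batches has
$$\mathbb ER(T)\ge K^{-d}\,T^{1/(2-\eta^{M-1})}$$
for some $f\in\mathcal F(\lambda,L,q)$. Consequently, for any $A\ge1$, worst-case regret at most $A^d\sqrt T$ requires $M\ge M_*-K'd$, where $K'$ depends only on $(A,\lambda,L,q)$.

### 1.4 Implications of Our Results

Theorems 1, 3 and 5 settle the dependence on $d$ and $T$ when the parameters are known. Theorems 2 and 4 show that not knowing them costs nothing in $T$, but can cost a factor exponential in $d$.

| Guarantee | Needs $\lambda,L,q$ | Dependence on $T$ | Base | Base for $q=2$, $L/\lambda=100$ |
|---|---|---|---|---|
| GN [1] | yes | $\sqrt{T\log T}\log\log T$ | at least $4A_*^2$ | $64$ |
| Corollary 1, $\delta=1$ | no | $\sqrt T$ | $A_*^2/\sqrt2$ | $8\sqrt2$ |
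| Theorem 1, $\delta=1$ | yes | $\sqrt T$ | $A_*$ | $4$ |

When $L=\lambda$, the minimax base is $\sqrt2$. Under the hypothesis of Theorem 4, an algorithm that attains this base on all spaces cannot have a base below $A_*^2/\sqrt2$ on $\mathcal F(\lambda,L,q)$. Corollary 1 attains that base for all classes at once.

**Remark 1.** Optimality refers to the dependence on $d$ and $T$, in the worst case over spaces. We have not optimized $K$. It is large in Theorem 2, and in both upper bounds it diverges as $a$ approaches a power of two from below.

### 1.5 Challenges and Our Approach

Refining a cover by a factor of two multiplies its size by up to $2^d$. An exact base therefore leaves no room for the constant factors that usually enter through the triangle inequality. We keep one ball, cover it at the coarsest dyadic resolution that guarantees progress, and move to the best center. The ball may shrink very little in such a step, but this affects only $K$.

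Without the parameters, two things are unknown: how fine the cover must be, and which radius corresponds to a given gap. For the first, we use the finest cover that the budget affords at the current gap. The covers become relatively coarser as the gap falls, and they eventually stop being adequate. At that point the remaining region is already good enough. For the second, we zoom in speculatively and then probe a few points to decide how much of the zoom to keep.

The lower bounds use a tree in which the doubling inequality is tight at every scale.

### 1.6 Related Works

Batched bandits were introduced by Perchet et al. [2]. Gao et al. [3] proved lower bounds for adaptive grids by locating the first long batch, an idea we use in Theorem 5. Feng, Huang and Wang [4] introduced narrowing with doubly exponential radius schedules, which [1] adapted to nondegenerate functions. Our schedules follow the same principle.

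Feng [5] recently removed the need to know the zooming dimension in [4]. That result concerns 1-Lipschitz functions on a cube and already uses about $\ln\ln T/\ln\frac{d+2}{d+1}$ batches. At zooming dimension zero, its regret bound is of order $2^d\sqrt{C_zT\log T}$ times the number of batches, where $C_z$ is the zooming constant. Lyu and Huang [6] study memory limits for batched Lipschitz bandits.

With sequential feedback, the bounds for Zooming [7] and HOO [8] scale at dimension zero with the square root of a covering number. They contain logarithms of $T$, and constant factors in their covering radii cost exponentially in $d$. Potfer and Perchet [9] give instance-dependent refinements.

Bull [10] obtains $\widetilde O(\sqrt T)$ regret without prior information for continuous functions with polynomial maxima, again sequentially. Parameter-free methods for simple regret appear in [11, 12]. The argument behind Theorem 4, that low regret on one instance limits exploration, is used in [13, 14, 15].

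We also use median elimination [16], truncated to save batches (see [17] for selection in few rounds), and scale-dependent confidence levels as in [18, 19]. To our knowledge, earlier work gives neither the exact base for doubling spaces nor a parameter-free algorithm for (1) with $O(\log\log T)$ batches.

**Paper Organization.** Section 2 collects two tools. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds.

## 2 Preliminaries

All balls $\mathbb B(c,r)$ are closed. The doubling constant $2^d$ is the least integer such that every ball is covered by that many balls of half its radius. Iterating the definition, discarding balls that miss $\mathbb B(c,r)$, and padding with copies of $c$ gives the following fact.

**Proposition 1.** For every ball $\mathbb B(c,r)$ and integer $s\ge0$, there is a list of exactly $2^{ds}$ points of $\mathbb B(c,2r)$ whose balls of radius $2^{-s}r$ cover $\mathbb B(c,r)$.

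We fix such a list and call it the *$s$-net* of the ball. We use the notation
$$N=2^{dk}=A_*^{2d},\qquad P=d+2q,\qquad b=a2^{-k}<1,\qquad\beta=\frac{1+b}2 .$$
Note that $1-\eta=q/P$. If $x^*\in\mathbb B(c,r)$, then by (1) the $(k+u)$-net contains a point $x$ with
$$\operatorname{gap}(x)\le L(2^{-k-u}r)^q=\lambda b^q(2^{-u}r)^q.\tag{2}$$

**Lemma 1.** Given a list of $n\ge2$ points, $\epsilon>0$ and $p\in(0,1]$, one can select a point whose value is within $\epsilon$ of the minimum over the list, with probability at least $1-p$, in either of two ways:

(a) with one batch of $O(n(1+\epsilon^{-2})\ln(2n/p))$ pulls;

(b) with at most $\log_2\ln(2n)+2$ batches and $O(n(1+\epsilon^{-2})\ln(e/p))$ pulls in total.

The batch lengths depend only on $(n,\epsilon,p)$, and the implied constants are absolute.

*Proof.* For (a), pull each point $\lceil8\epsilon^{-2}\ln(2n/p)\rceil$ times and select the smallest average. All averages are $\epsilon/2$-accurate with probability at least $1-p$.

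For (b), run $I=\lceil\log_2\ln(2n)\rceil$ rounds of median elimination. In round $i$, put $\epsilon_i=(3/4)^i\epsilon/6$ and $p_i=2^{-i-1}p$. Pull each survivor $\lceil8\epsilon_i^{-2}\ln(3/p_i)\rceil$ times and keep the better half, rounding up.

Suppose that the best surviving value rises by more than $\epsilon_i$. Then either the best point was overestimated by at least $\epsilon_i/2$, or at least half of the points were underestimated by that much. The first event has probability at most $p_i/3$. By Markov's inequality, the second has probability at most $2p_i/3$. Thus the $I$ rounds lose at most $\epsilon/2$, except with probability $p/2$.

Since $2^I\le2n$, at most $3n2^{-i}$ points survive round $i$. The rounds therefore use
$$O\Big(n(1+\epsilon^{-2})\sum_{i\ge1}(8/9)^i\big(i+\ln(e/p)\big)\Big)$$
pulls. Finally, apply (a) with $(\epsilon/2,p/2)$ to the at most $3n/\ln(2n)$ survivors. ∎

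## 3 The Recentering Algorithms

Both algorithms are cut off after $T$ pulls. In the analysis we let their loops run to completion, which can only increase the regret charged to the loops.

**Algorithm 1 (Recentering).**

1. Set $\Delta=\sqrt{N\Lambda/T}$ and $r=1$. Choose any $c\in\mathcal X$.
2. While $h:=\log_2(r^q/\Delta)>0$:
   - Set $y=h-3\log_2(h+d)$ and $u=\max\{0,\lfloor y/P\rfloor\}$.
   - Set $\epsilon=\lambda(\beta^q-b^q)(2^{-u}r)^q$ and $p=(1-\beta^2)\delta4^{-h}$.
   - Apply Lemma 1 to the $(k+u)$-net of $\mathbb B(c,r)$, using (a) if $y\ge0$ and (b) otherwise.
   - Replace $c$ by the selected point and $r$ by $\beta2^{-u}r$.
3. Pull $c$ for the remaining time.

The radii and the list sizes are deterministic, so the grid is static. Each iteration lowers $h$ by $qu+\zeta$, where $\zeta=q\log_2(1/\beta)>0$.

### 3.1 Analysis of the Recentering Algorithm

**Lemma 2.** Algorithm 1 uses at most $M_*+Kd$ batches.

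*Proof.* Let $h'$ be the value that follows $h$, and suppose $h\ge P$. Since $u\ge y/P-1$ and $\log_2(2h)\le2\sqrt h$,
$$\begin{aligned}
h'&\le\eta h+(1-\eta)\big(3\log_2(h+d)+P\big)\\
&\le\eta h+7(1-\eta)\sqrt{Ph}\\
&\le\big(\sqrt{\eta h}+10(1-\sqrt\eta)\sqrt P\big)^2 .
\end{aligned}$$
The last step uses $\eta\ge1/2$. Hence, if $h'\ge0$,
$$\sqrt{h'}-10\sqrt P\le\sqrt\eta\,\big(\sqrt h-10\sqrt P\big).$$
Initially $h\le\ln T$, and $\eta^{M_*}\ln T\le d$. After $\lceil M_*\rceil$ iterations, either the loop has ended or $h\le121P$. At most $121P/\zeta+1\le Kd$ iterations remain.

An iteration takes more than one batch only if $y<0$, which forces $h\le K\ln(2d)$. There are at most $K\ln(2d)$ such iterations. Each has a list of size $N$ and so takes at most $K\ln(2d)$ batches. Together they add at most $Kd$ batches. ∎

*Proof of Theorem 1.* Put
$$\bar R=\sqrt{N\Lambda T}=T\Delta=N\Lambda/\Delta .$$
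Initially $x^*\in\mathbb B(c,r)$. Suppose that this holds at the start of an iteration and that the selection succeeds. By (2), the new center $c'$ satisfies
$$\lambda\mathcal D(c',x^*)^q\le\lambda b^q(2^{-u}r)^q+\epsilon=\lambda(\beta2^{-u}r)^q .$$
So $x^*$ stays in the current ball until the first failed selection.

Consider any iteration that starts with $x^*\in\mathbb B(c,r)$. Each of its pulls costs at most $L(3r)^q$, and $r^q=2^h\Delta$.

If $y\ge0$, then $du\le h$, so the logarithm in Lemma 1(a) is at most $K\Lambda(h+d)$. The regret of the iteration is at most
$$KN2^{du}(2^{-u}r)^{-2q}\Lambda(h+d)\,r^q=K\bar R\,2^{Pu-h}(h+d)\le\frac{K\bar R}{(h+d)^2}.$$
If $y<0$, Lemma 1(b) bounds it by
$$KN\Lambda(1+h)r^{-q}=K\bar R(1+h)2^{-h}.$$
The values of $h$ are positive and $\zeta$-separated. All these iterations together therefore cost at most $K\bar R$.

Since $4^{-\zeta}\le\beta^2$, the failure probabilities sum to at most $\delta$. If no selection fails, the final center has gap at most $L\Delta$, and Step 3 costs at most $L\bar R$. This proves the high-probability bound.

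Now suppose that the first failure occurs in an iteration with state $(c,r)$ and value $h$. The radii decrease by at least the factor $\beta$, so every later pull lies in $\mathbb B(c,2r/(1-\beta))$. The later pulls cost at most $KTr^q=K\bar R2^h$. This event has probability at most $4^{-h}$. Failures thus add at most $K\bar R\sum_h2^{-h}\le K\bar R$ to the expected regret. ∎

### 3.2 The Parameter-Free Algorithm

The second algorithm descends through integer levels $h$. At level $h$ it aims to hold a set on which the gap is of order
$$v_h=2^h/V .$$
For $h>10$, put $g=\lceil h^{1/5}\rceil$ and define
$$(u,s,J)=\begin{cases}\big(\lfloor h/(8d)\rfloor,\ \ 2\lfloor h/(8d)\rfloor,\ \ 1\big),& h\ge16d^2\quad\text{(long phase)},\\[2pt]
\big(1,\ \ \lfloor(h-3\log_2h)/d\rfloor,\ \ g^2\big),& h<16d^2\quad\text{(short phase)}.\end{cases}$$
Also put
$$\tau=v_{h-u},\qquad\epsilon=\tau/g,\qquad n=J2^{ds}+u+2 .$$
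To *estimate* a point $x$ means to average $\lceil2\epsilon^{-2}\ln(2n4^h/\delta)\rceil$ fresh pulls of it. The average is denoted $\hat f(x)$. None of these quantities involves $\lambda$, $L$ or $q$.

**Algorithm 2 (Recentering with Calibration).**

1. Set $S=\mathcal X$ and $h=\lceil\log_2V\rceil$.
2. While $h>10$ and $s\ge1$, run the following phase.
   - **Search.** Let $w=\operatorname{diam}S$, choose $c_0\in S$, and put $r_j=(1-1/g)^jw$. For $j=1,\dots,J$, form the $s$-net of $\mathbb B(c_{j-1},r_{j-1})$. Replace by $c_0$ each net point whose ball of radius $2^{-s}r_{j-1}$ misses $S$. Estimate the resulting list in one batch, and let $c_j$ have the smallest estimate. Finally, let $c$ have the smallest estimate among $c_1,\dots,c_J$.
   - **Calibrate.** For $0\le i\le u+2$, put $t_i=2^{1-i}w$ and $S_i=S\cap\mathbb B(c,t_i)$. For $i\le u+1$, let $y_i$ be a point of $S_i\cup\{c\}$ farthest from $c$. Estimate these points in one batch. Let $i^*$ be the first index with $\hat f(y_i)\le\hat f(c)+2\tau$, or $i^*=u+2$ if there is none.
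   - **Update.** Replace $S$ by $S_{i^*}$, or by $\{c_0\}$ if that set is empty. Replace $h$ by $h-u$.
3. Pull a point of $S$ for the remaining time.

The sets $S$ are compact and nested. Every pull in a phase lies within distance $w$ of $S$. In particular, $S_0=S$. A phase makes exactly $n$ estimates, in batches of deterministic length. Conditionally on the past, all of them are $\epsilon$-accurate except with probability at most $\delta4^{-h}$.

### 3.3 Analysis of the Parameter-Free Algorithm

Let $K_0=1+2(3/\lambda)^{1/q}$. Call $S$ *good at level $h$* if
$$x^*\in S\qquad\text{and}\qquad\operatorname{diam}S\le K_0v_h^{1/q}.$$

**Lemma 3.** There is a constant $K_1=K_1(\lambda,L,q)$ such that the following statements hold at every level $h\ge h_*:=dk+3\log_2d+K_1$.

(i) We have $h>10$ and $s\ge k$, so the loop does not stop at $h$.

(ii) If $S$ is good at level $h$ and all estimates of the phase are $\epsilon$-accurate, then the updated set is good at level $h-u$.

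*Proof.* Fix $\theta>0$ such that
$$\theta(2+3L^{1/q})\le1,\qquad2\theta(a+1)(K_0+1)\le1.\tag{3}$$
We will impose finitely many lower bounds on $K_1$, none of which depends on $d$.

**Part (i).** In a long phase, $d\le\sqrt h/4$. Hence $u\ge\lfloor\sqrt h/2\rfloor$, and $s\ge k$ for large $K_1$.

For short phases, note that $h-3\log_2h$ is increasing for $h\ge5$ and that $h_*\le d(k+3+K_1)$. For large $K_1$,
$$h-3\log_2h\ge dk+K_1-3\log_2(k+3+K_1)\ge dk .$$
This proves (i). We also take $K_1$ large enough that $1-1/g\ge\beta$.

**Accuracy of the search.** Suppose that $x^*\in\mathbb B(c_{j-1},r_{j-1})$. A net ball containing $x^*$ meets $S$, so its center is retained. Therefore
$$\operatorname{gap}(c_j)\le L(2^{-s}r_{j-1})^q+2\epsilon\le\lambda b^qr_{j-1}^q+2\epsilon.\tag{4}$$
This applies for $j=1$. Either it also applies for $j=J$, or there is a first $j<J$ with $x^*\notin\mathbb B(c_j,r_j)$. In the second case, $\operatorname{gap}(c_j)>\lambda\beta^qr_{j-1}^q$. Combining this with (4) gives $\operatorname{gap}(c_j)\le2\epsilon/(\beta^q-b^q)$.

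The choice of $c$ loses at most a further $2\epsilon$. In both cases,
$$\operatorname{gap}(c)\le L(2^{-s}r_{J-1})^q+\frac{4\epsilon}{\beta^q-b^q}.$$
Put $\xi=\mathcal D(c,x^*)$. By (1),
$$\xi\le a2^{-s}(1-1/g)^{J-1}w+\Big(\frac{4}{\lambda(\beta^q-b^q)g}\Big)^{1/q}\tau^{1/q}.$$
The coefficient of $w$ equals $a2^{-u}\cdot2^{-u}$ in a long phase. It is at most $4e^{-g}\cdot2^{-u}$ in a short phase. Recall that $g\ge h^{1/5}$, and that $u\ge\lfloor\sqrt h/2\rfloor$ in long phases. For large $K_1$ we obtain
$$\xi\le\theta\big(2^{-u}w+\tau^{1/q}\big).\tag{5}$$

**The minimizer is kept.** This is immediate if $i^*=0$. Otherwise let $t=t_{i^*}$, so that $2^{-u}w\le2t$. The probe $y_{i^*-1}$ failed the test, so its gap is at least $2\tau-2\epsilon\ge\tau$. It lies within $2t+\xi$ of $x^*$, which gives $\tau^{1/q}\le L^{1/q}(2t+\xi)$. By (5),
$$\xi\le\theta\big(2t+L^{1/q}(2t+\xi)\big).$$
The first inequality in (3) now yields $\xi\le t$. Thus $x^*\in S_{i^*}$.

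**The diameter is small.** Since $q\ge1$ and $S$ is good at level $h$,
$$2^{-u}w\le K_0(2^{-u}v_h)^{1/q}=K_0\tau^{1/q}.\tag{6}$$
If $i^*=u+2$, then $\operatorname{diam}S_{i^*}\le2^{-u}w$, and (6) finishes the proof.

Otherwise $y_{i^*}$ passed the test, so its gap is at most $L\xi^q+3\tau$. Hence $\mathcal D(y_{i^*},x^*)\le a\xi+(3\tau/\lambda)^{1/q}$. By the definition of $y_{i^*}$, and then by (5), (6) and (3),
$$\operatorname{diam}S_{i^*}\le2\mathcal D(y_{i^*},c)\le2(a+1)\xi+2(3\tau/\lambda)^{1/q}\le K_0\tau^{1/q}.\qquad∎$$

*Proof of Theorem 2.* A long phase uses two batches and multiplies $h$ by at most $1-1/(16d)$. The long phases therefore use $O(d\ln\ln(V+2))$ batches. There are fewer than $16d^2$ short phases, each with $g^2+1=O(d)$ batches. This gives the batch bound.

The initial set is good, because $v_h\ge1$ at the initial level. Let $H$ be the first visited level that is below $h_*$ or whose phase contains an inaccurate estimate. By Lemma 3, $H$ exists, and $S$ is good at every visited level $h\ge H$.

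**Phases before level $H$.** At level $h$, each pull costs at most $L(2w)^q\le Kv_h$. Each estimate uses at most $Kg^2\tau^{-2}h\Lambda$ pulls. Since $v_h/\tau^2=V2^{2u-h}$, the phase costs at most
$$K\Lambda V\,n\,g^2h\,2^{2u-h}.$$
In a long phase, $n\le4\cdot2^{h/4}$ and $2u\le h/4$, so this is at most $K\Lambda Vh^22^{-h/2}$. In a short phase, $n\le2g^22^hh^{-3}$ and $u=1$, so it is at most $K\Lambda Vh^{-6/5}$. Both bounds are summable over the positive integers. These phases cost at most $K\Lambda V$ in total.

**Pulls from level $H$ onward.** Let $S$ be the set held at level $H$. By nestedness, every remaining pull lies within $\operatorname{diam}S$ of $S$, whatever the later estimates are. Since $S$ is good, these pulls cost at most
$$KTv_H=K2^HT/V .$$
For $h\ge h_*$ we have $\mathbb P(H=h)\le\delta4^{-h}$. Therefore $H<h_*$ with probability at least $1-\delta$, and $\mathbb E2^H\le2^{h_*}+1$. Finally, $2^{h_*}=2^{K_1}d^3A_*^{2d}$. ∎

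## 4 Lower Bound Analysis

### 4.1 The instances

Let $\mathcal X_d=\{1,\dots,2^d\}^{\mathbb N}$, with $\mathcal D(x,y)=2^{-\ell}$ when the longest common prefix of $x$ and $y$ has length $\ell$. A *cell of depth $j$* is the set of sequences with a given prefix of length $j$. The balls of positive radius are exactly the cells. Halving a radius in $(0,1]$ increases the depth by one, and each cell has $2^d$ children. Thus $\mathcal X_d$ and each of its cells are compact spaces of doubling dimension $d$.

Fix $o\in\mathcal X_d$ and an integer $j\ge0$. Let $C$ be the cell of depth $j$ that contains $o$, and put $w=2^{-j}$ and $v=\lambda w^q$. For $z\in C$ and $x\notin C$,
$$\mathcal D(x,z)=\mathcal D(x,o)>w.\tag{7}$$

**Family I.** Let $Z$ contain one point $z$ from each cell $U_z\subset C$ of depth $j+k$, so that $|Z|=N$. Define
$$f_0(x)=\lambda\max\{\mathcal D(x,o),w\}^q,\qquad
f_z(x)=\begin{cases}\lambda\mathcal D(x,z)^q,&x\in U_z,\\ f_0(x),&x\notin U_z.\end{cases}$$

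**Family II.** Let an integer $m\ge1$ and $\gamma\in(0,1]$ satisfy
$$(1+\gamma)2^{q(m-1)}\le L/\lambda.\tag{8}$$
The space is $\mathcal X_d$ if $\gamma=1$, and $C$ otherwise. Let $Z$ contain one point $z$ from each cell $U_z\subset C$ of depth $j+m$ whose points are at distance $w$ from $o$. Then $|Z|=2^{dm}(1-2^{-d})$. Define
$$f_0(x)=\gamma\lambda\mathcal D(x,o)^q,\qquad
f_z(x)=\begin{cases}\lambda\mathcal D(x,z)^q-v,&x\in U_z,\\ f_0(x),&x\notin U_z.\end{cases}$$

**Proposition 2.** In both families, $f_z\in\mathcal F(\lambda,L,q)$ with minimizer $z$. Moreover, $|f_z-f_0|\le2v$, and $f_z$ has gap at least $v$ outside $U_z$.

*Proof.* On $U_z$ the gap equals $\lambda\mathcal D(x,z)^q$.

In Family I, a point of $C\setminus U_z$ has gap $v$ and distance from $z$ in $[2^{1-k}w,w]$. So (1) holds there because $2^{k-1}\le a$. Outside $C$, the gap is $\lambda\mathcal D(x,z)^q$ by (7).

In Family II, a point of $C\setminus U_z$ has gap in $[v,(1+\gamma)v]$ and distance from $z$ in $[2^{1-m}w,w]$. So (1) follows from (8). Points outside $C$ occur only when $\gamma=1$, and then $L\ge2\lambda$. By (7), their gap is $\lambda\mathcal D(x,z)^q+v\le2\lambda\mathcal D(x,z)^q$.

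The other two claims follow directly from the definitions. ∎

### 4.2 The information-theoretical argument

We first prove the bound on the number of batches. One boundary case uses Theorem 3, which is proved independently in Section 4.3.

*Proof of Theorem 5.* Put $\chi=\eta^{M-1}$ and $\sigma=1/(8\lambda^2)$. For $0\le l\le M-1$, define
$$\tilde e_l=E\eta^{-(M-1-l)}-(M-1-l)-2P,\qquad e_l=\lceil\tilde e_l\rceil,$$
where the real number $E$ is determined by
$$2\sigma\,2^{q(2\tilde e_0-\tilde e_{M-1}+2)}=T.\tag{9}$$
Since $2\tilde e_0-\tilde e_{M-1}=E(2-\chi)/\chi-2(M-1)-2P$, we have
$$qE\ge\frac{\chi}{2-\chi}\log_2T-K .$$
It therefore suffices to find an instance with
$$\mathbb ER(T)\ge K^{-1}\sqrt T\,2^{q(E-2P)/2}.\tag{10}$$
If $E<2P$, this follows from Theorem 3. Assume from now on that $E\ge2P$.

**Depths and thresholds.** For $1\le l\le M-1$, we have $\tilde e_{l-1}-\tilde e_l\ge E(1-\eta)-1\ge1$. So the integers $j_l=e_0-e_l$ increase strictly from $j_0=0$. Writing $i=M-1-l$, we also have
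$$P(e_l-\eta e_{l-1})\le P\big(2-(1-\eta)(i+2P)\big)\le-i.\tag{11}$$
For $1\le l\le M$, put $n_l=\sigma2^{q(e_0+j_{l-1})}$. By (9), $\sum_ln_l\le2n_M<T$. Hence there is always a first batch $I\le M$ whose length exceeds $n_I$.

**Two experiments.** Draw $z$ with independent uniform digits. Stop the policy once it has announced the points of batch $I$, before it sees their outcomes. Let $\mathbb P$ be the joint law of $z$ and this stopped history when the loss is $\lambda\mathcal D(\cdot,z)^q$. Let $\mathbb Q$ be the corresponding law when an observation at $x$ in batch $l$ instead has mean
$$\lambda\max\{\mathcal D(x,z),2^{-j_l}\}^q .$$

This mean depends on $z$ only through its first $j_l$ digits. Under $\mathbb Q$, when batch $l$ is announced, the digits after position $j_{l-1}$ are therefore still independent and uniform, given the history and the earlier digits.

The two means in batch $l$ differ by at most $\lambda2^{-qj_l}$. They differ only if $x$ shares the first $j_l$ digits of $z$, which has conditional $\mathbb Q$-probability at most $2^{-d(j_l-j_{l-1})}$. Feedback from batch $l$ is recorded only if its length is at most $n_l$. The chain rule and (11) give
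$$\begin{aligned}
\mathrm{KL}(\mathbb Q\|\mathbb P)&\le\sum_{l=1}^{M-1}n_l\,2^{-d(j_l-j_{l-1})}\,\frac{\lambda^22^{-2qj_l}}2\\
&=\frac1{16}\sum_{l=1}^{M-1}2^{P(e_l-\eta e_{l-1})}\le\frac18 .
\end{aligned}$$
By Pinsker's inequality, the total variation distance between the two laws is at most $1/4$.

**Regret of batch $I$.** Let $\Phi$ be the fraction of its points that lie at distance at least $2^{-j_{I-1}}$ from $z$. Conditional uniformity of the next digit gives $\mathbb E_{\mathbb Q}\Phi\ge1-2^{-d}\ge1/2$. Hence $\mathbb E_{\mathbb P}\Phi\ge1/4$.

Under $\mathbb P$, the regret of this batch is at least
$$\Phi\, n_I\,\lambda2^{-qj_{I-1}}=\Phi\,\sigma\lambda2^{qe_0}.$$
Some $z$ therefore has expected regret at least $\sigma\lambda2^{q\tilde e_0}/4$. By (9) and $\tilde e_{M-1}=E-2P$, this proves (10).

**The number of batches.** Suppose that the worst-case regret is at most $A^d\sqrt T$. Since $1/(2-\chi)\ge1/2+\chi/4$, we get $T^{\chi/4}\le(AK)^d$. Thus
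$$\eta^{M-1}(1+d^{-1}\ln T)\le1+4\ln(AK).$$
Taking logarithms and using $1/\ln(1/\eta)\le P/q\le3d$ gives $M\ge M_*-K'd$. ∎

### 4.3 Lower bounds without communication constraints

In either family, let $N_z$ count the pulls in $U_z$. Write $\mathbb E_0$ and $\mathbb E_z$ for expectations under $f_0$ and $f_z$.

**Lemma 4.** If $|Z|\ge2$ and $\sum_z\mathbb E_0N_z\le|Z|/(16v^2)$, then $\mathbb E_zR(T)\ge vT/4$ for some $z\in Z$.

*Proof.* By Proposition 2 and the chain rule, the relative entropy of the history under $f_0$ with respect to the history under $f_z$ is at most $2v^2\mathbb E_0N_z$. Pinsker's inequality gives
$$\frac{\mathbb E_zN_z}T\le\frac{\mathbb E_0N_z}T+\sqrt{v^2\mathbb E_0N_z}.$$
The sets $U_z$ are disjoint. By Jensen's inequality, the average of the right side over $z$ is at most $1/|Z|+1/4\le3/4$. For some $z$, at least $T/4$ pulls in expectation fall outside $U_z$. Each of them costs at least $v$. ∎

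For any $y>0$, the smallest $j\ge0$ with $v\le y$ satisfies
$$v\ge\min\{\lambda,2^{-q}y\}.\tag{12}$$

*Proof of Theorem 3.* Use Family I, with the smallest $j$ for which $v\le\frac14\sqrt{N/T}$. Then
$$\sum_z\mathbb E_0N_z\le T\le\frac N{16v^2}.$$
Lemma 4 and (12) give regret at least $K^{-1}\min\{T,\sqrt{NT}\}$. ∎

*Proof of Theorem 4.* Since $a>2^{k-1}$, condition (8) holds with
$$m=k,\qquad\gamma=\min\{1,(a2^{1-k})^q-1\}>0 .$$
Put $\lambda_0=\gamma\lambda$. Use Family II, with the smallest $j$ for which $v\le\gamma|Z|/(16V)$. Because $d\ge2$, we have $|Z|\ge\max\{2,N/2\}$.

Under $f_0$, every pull in $\bigcup_zU_z$ costs $\gamma v$. The assumed regret bound therefore gives
$$\sum_z\mathbb E_0N_z\le\frac V{\gamma v}\le\frac{|Z|}{16v^2}.$$
Lemma 4 and (12) give regret at least $K^{-1}\min\{T,NT/V\}$. ∎

**Remark 2.** The space in Theorem 4 depends on $V$ only when $\gamma<1$. For every $a\ge2$, including powers of two, the pair $(m,\gamma)=(k-1,1)$ satisfies (8). The same proof then works on the fixed space $\mathcal X_d$, with $2^{d(k-1)}$ in place of $A_*^{2d}$.

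## 5 Conclusion

Over spaces of doubling dimension $d$, the minimax regret for nondegenerate functions is of order $\min\{T,A_*^d\sqrt T\}$, and a static grid of $M_*+O(d)$ batches attains it. Without any of the three parameters, square-root regret remains possible with doubly logarithmically many batches. The cost is a trade-off between $V$ and $A_*^{2d}T/V$.

Two questions remain open: the exact trade-off when $(L/\lambda)^{1/q}$ is a power of two, and whether the factor $d^3$ in Theorem 2 can be removed.
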